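# Removing the Bias of Projected Linear Equations by a Logarithmic Enlargement of the Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a projected linear equation can be much farther from the true solution than the best vector of the approximation subspace. We show that this bias can always be made small by adding a few basis vectors. Let $\kappa$ be the condition number of the equation. Every $k$-dimensional subspace lies in a subspace of dimension $O(k\,\epsilon^{-2}\log^4(1/\epsilon)\log 2\kappa)$ on which the projected equation has a unique solution whose error, for every right-hand side, is within a factor $\sqrt{1+\epsilon^2}$ of the best possible. No contraction, symmetry, or normality is assumed, and the bound is independent of the size of the system. The dependence on $k$ and $\kappa$ and the exponent of $\epsilon$ are optimal, even for policy evaluation in discounted Markov decision processes (MDP). For infinite state spaces, enlargement may give no improvement at all. The proof rests on a matrix theorem: a small relative perturbation of any invertible real matrix reduces the degree of its minimal polynomial to the order of $\log\kappa$.

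*Key words:* projected linear equations; error bounds; basis selection; temporal difference methods; Galerkin methods; nonnormal matrices

## 1. Introduction

Let $A$ be a real $n\times n$ matrix with $I-A$ invertible. For $b\in\mathbb R^n$, denote by $x^*$ and $\bar x$ the solutions of

$$x=Ax+b,\qquad x=\Pi(Ax+b),\tag{1}$$

where $\Pi=\Pi_S$ is the projection on a $k$-dimensional subspace $S$ in a weighted Euclidean norm $\|\cdot\|_\xi$. The second equation is the Galerkin approximation of the first. It is also the equation that temporal difference (TD) methods solve when they evaluate a policy of an MDP.

The error $x^*-\bar x$ is the orthogonal sum of the baseline error $x^*-\Pi x^*$ and the bias $\Pi x^*-\bar x$. Let $\beta(A,\xi,S)$ be the least number such that

$$\|\bar x-\Pi x^*\|_\xi\le \beta(A,\xi,S)\,\|x^*-\Pi x^*\|_\xi\qquad\text{for all }b,$$

with $\beta=\infty$ if $I-\Pi A$ is singular. In the terminology of Yu and Bertsekas [21], $\beta$ is the worst-case *bias-to-distance ratio*, and $\sqrt{1+\beta^2}$ is the worst-case *amplification ratio*. If $\|A\|_\xi\le\alpha<1$, then

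$$\beta(A,\xi,S)\le \frac{\alpha}{\sqrt{1-\alpha^2}}\tag{2}$$

(Tsitsiklis and Van Roy [18]). Without contraction, $\beta$ can be arbitrarily large (Kolter [11]).

For a fixed subspace the ratio is well understood. Yu and Bertsekas [21] expressed it exactly through $k\times k$ matrices. Scherrer [16] interpreted it through an oblique projection, as Xu and Zikatanov [20] had done for Galerkin methods. Mou et al. [12] and Amortila et al. [1] proved that, in several sampling models, no estimator improves on it by more than a constant factor.

It is therefore natural to change the subspace, a direction that [21] leaves for future research. Adding basis vectors never increases the baseline error, but it may increase $\beta$, because the new vectors bring their own bias. We ask: *how many vectors must be added to $S$ to make $\beta\le\epsilon$?* The same vectors must serve for all $b$, so adding $x^*$ is not an answer.

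Let $\kappa=\|I-A\|_\xi\|(I-A)^{-1}\|_\xi$. We show that in the worst case, and up to powers of $\log(1/\epsilon)$, the answer is

$$k\,\frac{\log 2\kappa}{\epsilon^2}.$$

For a Markov chain with discount factor $\alpha$ and invariant distribution $\xi$, multiplying the number of features by $O(\log\frac2{1-\alpha})$ thus replaces (2) by any prescribed constant. One enlargement works for TD($\lambda$) with all values of $\lambda$. When $\xi$ comes from an exploration policy, the distribution mismatch also enters only through its logarithm.

Enlarging the subspace is a familiar device. Bubble functions stabilize finite element methods for particular equations (Baiocchi et al. [4]). In MDP, Krylov vectors and Bellman errors are added to reduce the error for a given cost vector (Petrik [14], Parr et al. [13]). Ghosh and Bellemare [9] studied invariant and approximately invariant feature subspaces, and noted that a Krylov subspace may have to be very large before it is approximately invariant. To our knowledge, the literature contains no explicit bound independent of $n$ for our question when $A$ is a general matrix.

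The closest ideas come from operator approximation. Halmos [10] showed that the unilateral shift has no exhausting sequence of approximately invariant finite-dimensional subspaces. Apostol et al. [2] characterized the operators that do have one, and Voiculescu [19] characterized the norm limits of algebraic operators. These results are qualitative. For matrices, Davies [8], Banks et al. [5], and Colbrook [6] regularize the eigenvectors by small perturbations, with bounds that grow with $n$; a dimension-free form of that problem was raised by Davidson et al. [7]. All these works concern *absolute* perturbations. For our question an absolute perturbation would need accuracy about $\epsilon/\kappa$, which costs a power of $\kappa$ even for symmetric matrices. The logarithmic bound comes from using *relative* perturbations.

Our upper bound is an existence theorem. The added vectors depend on $A$ and are obtained from $n$-dimensional nonconvex maximizations. We do not give a simulation method for finding them, and there is no conflict with the lower bounds of [1, 12].

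We state and prove the main results in §2. In §3 we treat infinite state spaces, Krylov enlargements, and approximately invariant subspaces. In §4 we apply the results to MDP.

## 2. Main results

We first state the three theorems and describe the ideas. The upper bounds are proved in §2.1 and the lower bound in §2.2. Throughout, $C$ denotes a positive absolute constant whose value may change between occurrences.

**Theorem 2.1.** *Let $I-A$ be invertible, with condition number $\kappa$ in the norm $\|\cdot\|_\xi$, and let $0<\epsilon\le1/2$. Every $k$-dimensional subspace $S\subset\mathbb R^n$ is contained in a subspace $\hat S\subset\mathbb R^n$ with*

$$\beta(A,\xi,\hat S)\le\epsilon,\qquad \dim\hat S\le C\,k\,\frac{\log^4(1/\epsilon)}{\epsilon^2}\,\log 2\kappa .$$

*In particular, for every $b$, the projected equation on $\hat S$ has a unique solution $\hat x$, and*

$$\|x^*-\hat x\|_\xi\le\sqrt{1+\epsilon^2}\,\|x^*-\Pi_{\hat S}x^*\|_\xi\le\sqrt{1+\epsilon^2}\,\|x^*-\Pi_Sx^*\|_\xi .$$

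Let $T$ be the adjoint of $I-A$. The ratio $\beta$ is the tangent of the largest angle between $S$ and $TS$, so we seek a subspace that $T$ turns only slightly. We obtain it as an exactly invariant subspace of a nearby matrix, supplied by the next theorem. Here $\|\cdot\|$ is the standard Euclidean norm and $\kappa(T)=\|T\|\|T^{-1}\|$.

**Theorem 2.2.** *For every invertible real matrix $T$ and $0<\epsilon\le1/2$, there is a real matrix $E$ with $\|E\|\le\epsilon$ such that the minimal polynomial of $(I+E)T$ has degree at most*

$$C\,\frac{\log^4(1/\epsilon)}{\epsilon^2}\,\log 2\kappa(T).$$

For normal $T$ it suffices to round the logarithms of the eigenvalues to a grid. For general $T$, rounding the diagonal of a Schur form can leave Jordan blocks of size comparable to $n$. We instead choose a perturbation that maximizes a logarithmic potential of the eigenvalues minus a quadratic penalty. If a diagonal block of the perturbed matrix had a very large resolvent, a further perturbation of rank one or two would increase the objective. This yields resolvent bounds that do not involve $n$. Only their logarithms enter the degree.

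**Theorem 2.3.** *For every $k\ge1$, $\alpha\in[0.9,1)$, and $\epsilon>0$, there are an irreducible finite Markov chain, with transition matrix $P$ and invariant distribution $\xi$, and a $k$-dimensional subspace $S$, such that every $\hat S\supset S$ with $\beta(\alpha P,\xi,\hat S)\le\epsilon$ satisfies*

$$\dim\hat S\ \ge\ \frac{k}{C\,\epsilon^2\log(2+1/\epsilon)}\,\log\frac1{1-\alpha}.$$

In this setting $\kappa\le2/(1-\alpha)$. Hence Theorem 2.1 is optimal up to a constant for each fixed $\epsilon$. As $\epsilon\to0$, a gap of order $\log^5(1/\epsilon)$ remains.

### 2.1. Proofs of the upper bounds

We write $M'$, $\overline M$, $M^H$, and $\|M\|_F$ for the transpose, complex conjugate, conjugate transpose, and Frobenius norm of a matrix $M$. After the change of variables $x\mapsto\operatorname{diag}(\xi)^{1/2}x$, we may assume that $\|\cdot\|_\xi$ is the standard norm, so the adjoint of $I-A$ is $T=(I-A)'$.

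The first lemma restates the known formula for $\beta$ (cf. [16, 20, 21]).

**Lemma 2.1.** *We have $\beta(A,\xi,S)\le\epsilon$ if and only if*

$$\|(I-\Pi)Tx\|\le\epsilon\,\|\Pi Tx\|\qquad\text{for all }x\in S.\tag{3}$$

*Proof.* Let the columns of $Q$ be an orthonormal basis of $S$, and let $B=Q'TQ$. The matrix $I-\Pi A$ is invertible if and only if $B$ is. Since $T$ is invertible, (3) also implies that $B$ is invertible, so we may assume this. The projected equation says that $\bar x\in S$ and $Q'T'(\bar x-x^*)=0$. Thus

$$\bar x-\Pi x^*=Q(B')^{-1}Q'T'(I-\Pi)x^*.$$

As $x^*$ is arbitrary, $\beta=\|(I-\Pi)TQB^{-1}\|$, which is the least $\epsilon$ satisfying (3). □

*Proof of Theorem 2.1, given Theorem 2.2.* Choose $X=(I+E)T$ by Theorem 2.2 with $\|E\|\le\epsilon/2$. Let $m$ be the degree of its minimal polynomial, and put

$$\hat S=S+XS+\dots+X^{m-1}S.\tag{4}$$

Then $\dim\hat S\le mk$ and $X\hat S\subset\hat S$. For $x\in\hat S$,

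$$\|(I-\Pi_{\hat S})Tx\|=\|(I-\Pi_{\hat S})ETx\|\le\tfrac\epsilon2\|Tx\|.$$

It follows that $\|\Pi_{\hat S}Tx\|\ge\frac12\|Tx\|$, and Lemma 2.1 applies. □

#### 2.1.1. Technical lemmas

Let $m(T,r)$ be the least degree of the minimal polynomial of $RT$ over real $R$ with $\|R-I\|\le e^r-1$. It is unchanged when $T$ is multiplied by a nonzero real number, and

$$m(T,r+\delta)\le m(RT,r)\qquad\text{if }\|R-I\|\le\delta.\tag{5}$$

Let $D(s,r)$ be the supremum of $m(T,r)$ over invertible real matrices of all sizes with $\log\kappa(T)\le s$.

By *blocks* of a real matrix $X$ we mean the diagonal blocks $Y_1,\dots,Y_p$ of a block upper triangular form of $X$ in a real orthonormal basis. By the real Schur theorem, every partition of the spectrum into sets closed under conjugation is realized by such blocks. They satisfy $\|Y_i\|\le\|X\|$ and $\|Y_i^{-1}\|\le\|X^{-1}\|$. Moreover,

$$m(X,r)\le\sum_i m(Y_i,r).\tag{6}$$

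Indeed, the perturbations of the blocks combine into a block diagonal $R$. The product of the minimal polynomials of the diagonal blocks of $RX$ then annihilates $RX$.

Throughout §2.1, $\tau$ is a random variable uniform on $[0,1]$. We shall use the inequality

$$\mathbb E\log|1+\tau\zeta|\ge\log^+|\zeta|-3\qquad(\zeta\in\mathbb C).\tag{7}$$

It is clear for $|\zeta|<1/2$. For $|\zeta|\ge1/2$ it follows from $\mathbb E\log|\tau+1/\zeta|\ge\mathbb E\log|\tau-1/2|=-1-\log2$.

Logarithmic potentials of determinants are a standard tool for random perturbations (see, e.g., Śniady [17]). The next lemma uses one as an objective function.

**Lemma 2.2.** *Let $\mu$ be a compactly supported probability measure on $\mathbb C$ whose potential $\lambda\mapsto\int\log|\lambda-w|\,d\mu(w)$ is finite and continuous. Let $T$ be real and invertible, and let $0<\eta\le1/8$. There is a real $R$ with $\|R-I\|\le4\eta$ such that every block $Y$ of $X=RT$ satisfies*

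$$\int\mathbb E\log\big|\det\big(I+\Delta Y(Y-w)^{-1}\big)\big|\,d\mu(w)\le\frac3{\eta^2}\,\mathbb E\|\Delta\|_F^2\tag{8}$$

*for every bounded real random matrix $\Delta$ of mean zero. In particular, for all real unit vectors $u,v$,*

$$\int\log^+\big(\eta\,|v'Y(Y-w)^{-1}u|\big)\,d\mu(w)\le4.\tag{9}$$

*Proof.* For real $R$ define

$$\Psi(R)=\eta^2\int\log|\det(RT-w)|\,d\mu(w)-\|R-I\|_F^2 .$$

The integral is the sum of the potential over the eigenvalues of $RT$. It is continuous in $R$ and grows at most logarithmically, so $\Psi$ has a maximizer $R$. The integrand is bounded above when $R$ ranges over a bounded set, which justifies the exchanges of integrals below.

Let $a=\|R-I\|$, and take real unit vectors with $u'(R-I)v=a$. For real $z$, the inequality $\Psi(R+zuv')\le\Psi(R)$ reads

$$\eta^2\int\log\big|1+z\,v'T(X-w)^{-1}u\big|\,d\mu(w)\le2az+z^2 .$$

Put $z=-\eta\tau$ and take expectations. By (7), $-3\eta^2\le-a\eta+\eta^2/3$, so $a\le4\eta$.

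Next extend $\Delta$ by zeros outside the position of the block $Y$. The matrix $(I+\Delta)X$ is still block triangular, and only its block $Y$ has changed, to $(I+\Delta)Y$. Take expectations in $\Psi((I+\Delta)R)\le\Psi(R)$. Since $\mathbb E\Delta=0$, the penalty increases in expectation by $\mathbb E\|\Delta R\|_F^2\le3\,\mathbb E\|\Delta\|_F^2$. This gives (8).

For (9), take $\Delta=\pm\eta\tau uv'$ with an independent fair sign, and apply (7). □

Our first use of Lemma 2.2 splits a matrix into two blocks, each with about the square root of the original condition number.

**Lemma 2.3.** *For $0<\delta\le1/2$,*

$$D(s,r+\delta)\le2\,D\big(s/2+\log(1000/\delta),\,r\big).$$

*Proof.* Scale $T$ so that $\|T\|,\|T^{-1}\|\le e^{s/2}$. Apply Lemma 2.2 with $\eta=\delta/4$ and $\mu$ uniform on the unit circle. Then $\|X\|,\|X^{-1}\|\le2e^{s/2}$. Let $Y_1$ be the block with the eigenvalues of modulus at most 1, and $Y_2$ the block with the others.

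For a rational function $f$ without poles in the open unit disc, Jensen's formula gives $\log|f(0)|\le\int\log|f|\,d\mu$. Apply this to

$$f_1(w)=v'Y_1(wY_1-I)^{-1}u,\qquad f_2(w)=v'(Y_2-w)^{-1}u.$$

On the unit circle,

$$|f_1(w)|=|v'Y_1(Y_1-\bar w)^{-1}u|,\qquad |f_2(w)|\le1+|v'Y_2(Y_2-w)^{-1}u|.$$

Hence (9) gives $\|Y_1\|\le e^4/\eta$ and $\|Y_2^{-1}\|\le2e^4/\eta$. Both blocks therefore have condition number at most $16e^4e^{s/2}/\delta\le1000\,e^{s/2}/\delta$. Now use (5) and (6). □

The next lemma turns a resolvent bound into a degree bound. It uses the similarity of Rota [15], and is a multiplicative counterpart of nilpotent approximation results such as those of Apostol and Salinas [3].

**Lemma 2.4.** *Let $|c|=1$, $0<h\le1/128$, and $M\ge1$. Suppose that a complex matrix $Y$ has its spectrum in $\{|w-c|\le h\}$, and that $\|(Y-w)^{-1}\|\le M/h$ for $|w-c|=2h$. Then there is a matrix $R$ with $\|R-I\|\le64h$ such that $(RY-c)^p=0$ for some $p\le\log_2(8M)$. If $Y$ and $c$ are real, $R$ can be taken real.*

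*Proof.* Let $N=Y/c-I$. Cauchy's formula gives $\|N^j\|\le2M(2h)^j$. Define

$$W=\Big(\sum_{j\ge0}(4h)^{-2j}(N^j)^HN^j\Big)^{1/2}.$$

The eigenvalues of $W$ lie in $[1,4M)$, and $N^HW^2N\preceq(4h)^2W^2$. Thus $F=WNW^{-1}$ has norm at most $4h$.

Let $p=\lceil\log_2 4M\rceil$. Partition all matrices according to the spectral subspaces of $W$ for the intervals $[2^i,2^{i+1})$, $0\le i<p$. Block Gaussian elimination gives $I+F=LU$, where $L$ is block lower triangular and $U$ is block upper triangular with identity diagonal blocks. From the diagonal down, each block column of $L$ is the first block column of a Schur complement

$$I+F_{22}-F_{21}(I+F_{11})^{-1}F_{12}.$$

This matrix is within $8h$ of $I$, so every block of $L-I$ has norm at most $8h$.

Consequently the $(i,j)$ block of $W^{-1}(L-I)W$ has norm at most $16h\,2^{j-i}$ for $i\ge j$. The norm of a single block diagonal is the largest norm of its blocks. Summing over the diagonals gives $\|W^{-1}LW-I\|\le32h$.

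Set $R=(W^{-1}LW)^{-1}$. Then $\|R-I\|\le64h$ and $RY=c\,W^{-1}UW$, so $(RY-c)^p=0$. For real $Y$ and $c$, all these matrices are real. □

#### 2.1.2. Moderately conditioned matrices

We now treat condition numbers that are polynomial in the accuracy.

**Proposition 2.1.** *Let $0<\eta\le10^{-4}$, $\ell=\log(1/\eta)$, and $1\le s\le5\ell$. Then*

$$D(s,132\eta)\le C\,s^2\ell^3/\eta^2 .$$

*Proof.* Scale $T$ so that its singular values lie in $[1,e^s]$. For $w\ne0$ let $y(w)=|\operatorname{Im}w|/|w|$. Let $\mu$ be the probability measure on $\{1/4\le|w|\le4e^s\}$ whose density with respect to area is

$$\frac1{Z\,|w|^2\max\{y(w),\eta\}}.\tag{10}$$

The normalizing constant satisfies $1\le Z\le Cs\ell$. Let $X$ be given by Lemma 2.2. Its eigenvalues lie in $\{1/2\le|w|\le2e^s\}$. By (5), it suffices to bound $m(X,128\eta)$.

Let $\theta\le10^{-3}$ be a positive absolute constant, to be fixed in Step 2. Cover the last annulus by cells of two kinds.

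- The part where $y(w)<\eta$ is covered by at most $Cs/\eta$ discs $\{|w-c|\le h|c|\}$, with real centers $c=\pm(1+\eta/2)^j$ and $h=2\eta$.
- The part where $y(w)\ge\eta$ is covered by conjugate pairs of discs $\{|w-c|\le h|c|\}$, with centers in that part and $h=\theta\eta\sqrt{y(c)/Z}$. Note that $h\le\theta y(c)$.

In the coordinates $(\log|w|,\arg w)$, a dyadic range $t\le y(w)\le2t$ lies in at most four rectangles with sides $Cs$ and $Ct$. It therefore needs at most $CsZ/(\theta\eta)^2$ pairs. There are at most $C\ell$ such ranges.

Assign each eigenvalue to one cell containing it, keeping conjugates together, and take the corresponding blocks of $X$. Fix a block $Y$. Dividing $Y$, $w$, and $c$ by $|c|$ preserves (8), (9), and the formula (10). We may therefore assume that $|c|=1$. The support of the rescaled measure contains $\{|w-c|\le3h\}$.

*Step 1: cells with real center.* Let $|w_0-c|=2h$. For real unit vectors $u,v$, the function $\log^+(\eta|v'Y(Y-w)^{-1}u|)$ is subharmonic on $\{|w-w_0|<h\}$. The density of $\mu$ there is at least $1/(CZ\eta)$. By (9) and the sub-mean value inequality, the value of this function at $w_0$ is at most $CZ/\eta$. Separating real and imaginary parts, we get

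$$\|Y(Y-w_0)^{-1}\|\le2\eta^{-1}e^{CZ/\eta}.$$

Since $w(Y-w)^{-1}=Y(Y-w)^{-1}-I$, Lemma 2.4 applies with $\log M\le CZ/\eta$. Thus

$$m(Y,128\eta)\le CZ/\eta.\tag{11}$$

*Step 2: a resolvent bound for conjugate pairs.* Let $y=\operatorname{Im}c\in[\eta,1]$. Let the columns of $Q$ be an orthonormal basis of the complex spectral subspace of $Y$ for the disc around $c$. Then $YQ=QG$, where $G$ has its spectrum in that disc, and the square matrix $[Q,\overline Q]$ is invertible. Put

$$\Lambda=\max_{|w-c|=2h}\|(G-w)^{-1}\|\ \ge\ \frac1{3h}.$$

We claim that, if $\theta$ is small enough,

$$\Lambda h^2\le y/40.\tag{12}$$

Suppose that (12) fails. In the rest of this step, $C$ depends neither on $\theta$ nor on the constant $K$ introduced below.

The function $(w-c)^2(G-w)^{-1}+(w-c)I$ is analytic on $\{|w-c|>h\}$, including at infinity. By the maximum principle, its norm is at most $4\Lambda h^2+2h\le10\Lambda h^2$ when $\rho=|w-c|\ge2h$. Hence

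$$\|(G-w)^{-1}\|\le\rho^{-1}+10\Lambda h^2\rho^{-2}.$$

Let $H(w)=G(G-w)^{-1}=I+w(G-w)^{-1}$. Using $|w|\le1+\rho$ and $y<40\Lambda h^2$, we obtain

$$\|H(w)\|\le\frac{3}{\min\{\rho,y\}}+\frac{20\Lambda h^2}{\min\{\rho,y\}^2}\le\frac{140\Lambda h^2}{\min\{\rho,y\}^2}\qquad(\rho\ge2h).\tag{13}$$

On the other hand, $\|H(w_0)\|\ge(1-2h)\Lambda-1\ge\Lambda/2$ at some point with $|w_0-c|=2h$. Choose complex unit vectors $u,v$ such that $g(w)=v^HH(w)u$ satisfies $|g(w_0)|\ge\Lambda/2$.

Let $K>2$ and $r=K/\Lambda$. Let $z=r\sqrt\tau\,e^{i\varphi}$, where $\varphi$ is an independent uniform angle. We apply (8) to

$$\Delta=2\operatorname{Re}\big(z\,Quv^HQ^H\big),$$

which is real, has mean zero, and satisfies $\|\Delta\|_F\le2r$. Define the $2\times2$ matrix

$$(g_{ij})=[Qv,\overline{Qv}]^H\,Y(Y-w)^{-1}\,[Qu,\overline{Qu}].$$

Here $g_{11}=g(w)$. The entries of the first column are bounded by $\|H(w)\|$, and those of the second by $\|H(\bar w)\|$. The determinant in (8) equals

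$$1+zg_{11}+\bar zg_{22}+|z|^2\det(g_{ij}).\tag{14}$$

Let $J(w)$ be the expectation of the logarithm of its modulus, and put $\omega(w)=r^2\|H(w)\|\|H(\bar w)\|$.

For fixed $\tau$, the product of (14) and $e^{i\varphi}$ is a quadratic polynomial in $e^{i\varphi}$ with coefficients

$$a_2=|z|g_{11},\qquad a_1=1+\tau r^2\det(g_{ij}),\qquad a_0=|z|g_{22}.$$

Let its roots be $\zeta_1,\zeta_2$, with $|\zeta_1|\ge|\zeta_2|$. By Jensen's formula, the mean over $\varphi$ of the logarithm of its modulus is $\log\mathcal M$, where $\mathcal M=|a_2|\max\{1,|\zeta_1|\}\max\{1,|\zeta_2|\}$. The number $t=|a_2\zeta_1|$ satisfies $|a_1|/2\le t\le\mathcal M$ and $|a_1|\le t+|a_0a_2|/t$. Therefore

$$\mathcal M\ge|a_2|,\qquad\mathcal M\ge|a_1|/2,\qquad\mathcal M\ge|a_1|-2|a_0a_2|/|a_1|\quad(a_1\neq0).$$

These inequalities also hold if $a_2=0$, when $\mathcal M=\max\{|a_0|,|a_1|\}$.

The first two inequalities and (7) give $J\ge\log^+(r|g|)-4$. Since $|a_1-1|\le2\omega$ and $|a_0a_2|\le\omega$, the third gives $\mathcal M\ge1-5\omega$ when $\omega\le1/8$. Together,

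$$J(w)\ge\log^+(r|g(w)|)-4,\qquad J(w)\ge-C\omega(w).\tag{15}$$

We now integrate. Put $\mu_0=1/(Zy)$, so that $h^2=\theta^2\eta^2y^2\mu_0$. Let $\rho$ now denote the distance from $w$ to $\{c,\bar c\}$. The density of $\mu$ is at most $C\mu_0$ where $\rho\le y/2$, and at least $\mu_0/C$ where $\rho\le3h$.

By subharmonicity, the area average of $\log^+(r|g|)$ over $\{|w-w_0|<h\}$ is at least $\log(K/2)$. The first bound in (15) therefore gives

$$\int_{\rho\le3h}J\,d\mu\ge\mu_0h^2\big(C^{-1}\log(K/2)-C\big).$$

Every point is at distance at least $y$ from one of $c,\bar c$. For $\rho>3h$, (13) thus gives $\omega\le CK^2h^4/(y^2\min\{\rho,y\}^2)$. Hence

$$\int_{3h<\rho\le y/2}\omega\,d\mu\le CK^2\mu_0\frac{h^4}{y^2}\log\frac yh\le CK^2\theta\,\mu_0h^2,$$

$$\int_{\rho>y/2}\omega\,d\mu\le CK^2\frac{h^4}{y^4}\le CK^2\theta^2\mu_0h^2.$$

The last inequality uses $\eta\le y$. Finally, because (12) fails, the right-hand side of (8) is at most

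$$\frac{12K^2}{\eta^2\Lambda^2}\le\frac{CK^2h^4}{\eta^2y^2}=CK^2\theta^2\mu_0h^2.$$

Substituting these estimates in (8) and dividing by $\mu_0h^2$ gives $\log(K/2)\le C+CK^2\theta$. This is false if we first choose $K$ large and then $\theta$ small. With $\theta$ so fixed, (12) holds.

*Step 3: a real perturbation for conjugate pairs.* By (12) and Cauchy's formula, $\|G-c\|\le4\Lambda h^2\le y/10$. Lemma 2.4 applies to $G$ with $M=1/h$, and $\log(1/h)\le C\ell$. It gives a matrix $G_1$ with

$$(G_1-c)^p=0,\qquad p\le C\ell,\qquad\|G_1-G\|\le71h\le y/10.$$

We realize this change by a real perturbation of $Y$. Let $\Gamma=Q'Q$, so that $\|\Gamma\|\le1$. For complex matrices $B,V$ of the size of $G$, and $\Delta=2\operatorname{Re}(QBQ^H)$, multiplication gives

$$(I+\Delta)Y(Q+\overline QV)=Q\big[G+B(G+\overline\Gamma\,\overline GV)\big]+\overline Q\big[\overline GV+\overline B(\Gamma G+\overline GV)\big].$$

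The right-hand side equals $(Q+\overline QV)G_1$ provided that

$$B=(G_1-G)(G+\overline\Gamma\,\overline GV)^{-1},\tag{16}$$

$$V=\frac1{2iy}\Big[\overline B(\Gamma G+\overline GV)+(\overline G-\bar c)V-V(G_1-c)\Big].\tag{17}$$

For $\|V\|\le1/4$, the inverse in (16) exists and has norm at most 2. Thus (16) defines $B$ continuously, with $\|B\|\le142h\le y/5$. The right-hand side of (17) then has norm at most

$$\frac1{2y}\Big(\frac y5\cdot\frac{11}8+\frac y{40}+\frac y{20}\Big)<\frac14 .$$

By Brouwer's fixed point theorem, (16) and (17) have a solution with $\|V\|\le1/4$.

The matrix $[Q+\overline QV,\ \overline Q+Q\overline V]$ is invertible, because $[Q,\overline Q]$ is invertible and $\|V\|<1$. So the real matrix $(I+\Delta)Y$ is similar to $\operatorname{diag}(G_1,\overline{G_1})$. Since $\|\Delta\|\le284h\le\eta$,

$$m(Y,128\eta)\le2p\le C\ell.\tag{18}$$

There are at most $Cs/\eta$ blocks satisfying (11), and at most $CsZ\ell/\eta^2$ satisfying (18). By (6),

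$$m(X,128\eta)\le CsZ\ell^2/\eta^2\le Cs^2\ell^3/\eta^2.\qquad□$$

*Proof of Theorem 2.2.* Let $\eta=\epsilon/5000$, $\ell=\log(1/\eta)$, and $s=\max\{1,\log\kappa(T)\}$. Since $e^{133\eta}-1\le\epsilon$, it suffices to show that

$$D(s,133\eta)\le Cs\ell^4/\eta^2.\tag{19}$$

For $s\le5\ell$ this follows from Proposition 2.1. For $s>5\ell$, define

$$\delta_j=2^{-j}\eta,\qquad s_0=5\ell,\qquad s_j=2\big(s_{j-1}-\log(1000/\delta_j)\big).$$

Because $\ell>9$,

$$2^{-j}s_j\ge5\ell-\sum_{i\ge1}2^{1-i}(\ell+\log1000+i\log2)\ge3\ell-17\ge\ell .$$

Applying Lemma 2.3 $j$ times and using $\sum_{i\ge1}\delta_i=\eta$, we get

$$D(2^j\ell,133\eta)\le2^jD(5\ell,132\eta)\le C\,2^j\ell^5/\eta^2 .$$

The least $j$ with $2^j\ell\ge s$ gives (19). □

**Remark 2.1.** The matrix $X$ in (4) depends only on $A$, $\xi$, and $\epsilon$. One matrix provides the enlargements of all subspaces $S$.

### 2.2. Proof of the lower bound

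We choose a subspace that mixes many well separated eigenspaces. We then show that an enlargement with small bias must nearly separate them again.

*Proof of Theorem 2.3.* Consider the chain on $\{0,1,2\}^q$ that picks a coordinate uniformly at random and adds 1 to it modulo 3. It is irreducible and $\xi$ is uniform, so we may use the standard norm. The characters of the group are orthogonal eigenvectors of $P$, and the eigenvalues are the averages of $q$ cube roots of unity. Except for the three roots themselves, each eigenvalue has multiplicity at least $q$.

Thus $T=I-\alpha P'$ is normal. Write its distinct eigenvalues as $t_j=e^{\zeta_j}$, with $a_j=\operatorname{Re}\zeta_j$ and $\varphi_j=\operatorname{Im}\zeta_j\in[-\pi/6,\pi/6]$. Let $E_j$ be the corresponding orthogonal spectral projections. As $q\to\infty$, the points $\zeta_j$ become dense in a region that contains the rectangle

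$$\log(2(1-\alpha))\le a\le0,\qquad|\varphi|\le\pi/12 .$$

Let $\delta=\min\{\epsilon,1\}/100$. For large $q$ we can select nonreal eigenvalues $t_j$, $j\in\mathcal J$, each of multiplicity at least $k$ and forming a set closed under conjugation, such that

$$|\zeta_i-\zeta_j|\ge\delta\quad(i\ne j\text{ in }\mathcal J),\qquad|\mathcal J|\ge\frac1{C\delta^2}\log\frac1{1-\alpha}.\tag{20}$$

For $j\in\mathcal J$, let $V_j$ have $k$ orthonormal columns in the range of $E_j$, with conjugate matrices chosen for conjugate eigenvalues. The matrix

$$\Phi=\sum_{j\in\mathcal J}|t_j|^{-3/4}V_j$$

is real and has rank $k$. Let $S$ be its column space.

Suppose that $\hat S\supset S$ has dimension $d$ and $\beta(\alpha P,\xi,\hat S)\le\epsilon$. Let the columns of $Q$ be an orthonormal basis of $\hat S$, and set

$$\Pi=QQ',\qquad B=Q'TQ,\qquad\Omega=TQB^{-1}Q',\qquad\nu=\|\Omega-\Pi\|_F.$$

We have $\Pi\Omega=\Pi$. By the proof of Lemma 2.1, $\nu^2\le\epsilon^2d$. Also $\|\Omega\|_F^2=d+\nu^2$. Put $p_{ij}=\|E_i\Omega E_j\|_F$. We first prove that

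$$\sum_{i,j}w_{ij}\,p_{ij}^2\le C\nu^2,\qquad\text{where } w_{ij}=\min\{1,|\zeta_i-\zeta_j|^2\}\max\{1,e^{a_j-a_i}\}.\tag{21}$$

Since $\Pi$ is symmetric, $\|E_i\Pi E_j\|_F=\|E_j\Pi E_i\|_F$. Therefore

$$\sum_{i,j}(p_{ij}-p_{ji})^2\le4\nu^2.\tag{22}$$

The matrix $U=T'T^{-1}$ is orthogonal, and $\Pi U\Omega=QB'B^{-1}Q'$. As $\det(B'B^{-1})=1$, the arithmetic-geometric mean inequality gives $\|\Pi U\Omega\|_F^2\ge d$. It follows that $\|(I-\Pi)U\Omega\|_F\le\nu$, and so $\|(I-\Pi)U\Pi\|_F\le2\nu$. Because $U$ is orthogonal, $\Pi U(I-\Pi)$ has the same Frobenius norm as $(I-\Pi)U\Pi$. Hence $\|U\Omega-\Omega U\|_F\le5\nu$. The square of this norm is $\sum_{i,j}4\sin^2(\varphi_i-\varphi_j)p_{ij}^2$, so

$$\sum_{i,j}(\varphi_i-\varphi_j)^2p_{ij}^2\le C\nu^2.\tag{23}$$

Next, $\Omega'Q=Q$ implies

$$\sum_{i,j}\frac{t_j}{t_i}\,p_{ij}^2=\operatorname{tr}(\Omega'T^{-1}\Omega T)=\operatorname{tr}(QB^{-1}Q'T)=d.$$

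Since $\sum p_{ij}^2\ge d$, taking real parts gives

$$\sum_{i,j}\big(e^{a_j-a_i}\cos(\varphi_j-\varphi_i)-1\big)p_{ij}^2\le0.\tag{24}$$

Label each unordered pair of distinct indices so that $a=a_j-a_i\ge0$, and put $\varphi=\varphi_j-\varphi_i$. Its contribution to (24) is

$$\cos\varphi\,(1-e^{-a})(e^ap_{ij}^2-p_{ji}^2)-(1-\cos\varphi)(p_{ij}^2+p_{ji}^2).$$

For $a>0$, use $p_{ji}^2\le(1+t)p_{ij}^2+(1+1/t)(p_{ij}-p_{ji})^2$ with $t=(e^a-1)/2$. This gives

$$(1-e^{-a})(e^ap_{ij}^2-p_{ji}^2)\ge(\cosh a-1)p_{ij}^2-2(p_{ij}-p_{ji})^2,$$

which also holds for $a=0$. As $\cos\varphi\ge1/2$, (22)–(24) show that the sum of $(\cosh a-1)p_{ij}^2$ over the pairs is at most $C\nu^2$. Now (21) follows from (22), (23), and the bounds

$$w_{ij}\le C(\cosh a-1+\varphi^2),\qquad w_{ji}p_{ji}^2\le2w_{ij}p_{ij}^2+2(p_{ij}-p_{ji})^2 .$$

Finally we use $S\subset\hat S$, which gives $\Omega T\Phi=T\Phi$. Multiply this identity by $E_i$ for $i\in\mathcal J$, take Frobenius norms, and divide by $|t_i|^{1/4}$:

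$$\sqrt k\le p_{ii}+\sum_{j\in\mathcal J\setminus\{i\}}e^{(a_j-a_i)/4}p_{ij}.\tag{25}$$

The points $\zeta_j$, $j\in\mathcal J$, are $\delta$-separated in a strip of bounded height. Hence

$$\sum_{j\in\mathcal J\setminus\{i\}}\frac{e^{(a_j-a_i)/2}}{w_{ij}}=\sum_{j\in\mathcal J\setminus\{i\}}\frac{e^{-|a_j-a_i|/2}}{\min\{1,|\zeta_i-\zeta_j|^2\}}\le\frac{C\log(1/\delta)}{\delta^2}.$$

Square (25), apply the Cauchy–Schwarz inequality, and sum over $i\in\mathcal J$. By (21),

$$k|\mathcal J|\le2(d+\nu^2)+\frac{C\nu^2\log(1/\delta)}{\delta^2}\le\frac{C\epsilon^2d\log(1/\delta)}{\delta^2}.$$

Together with (20), this proves the theorem. □

## 3. Related results

From now on, $M^\dagger$ denotes the adjoint of $M$ with respect to $\|\cdot\|_\xi$.

### 3.1. Infinite state spaces and Krylov enlargements

Although the bound of Theorem 2.1 does not involve $n$, the theorem requires $n$ to be finite. The obstruction is the one found by Halmos [10] for the shift.

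Consider the chain whose state $(\omega_0,\omega_1,\dots)$ records the last $q\le\infty$ tosses of a fair $\pm1$ coin, newest first. Let $\xi$ be the product measure, and let $A=\alpha P$ with $0<\alpha<1$. For $q=\infty$ we work in $L^2(\xi)$, where Lemma 2.1 and (2) remain valid for finite-dimensional subspaces.

**Proposition 3.1.** (a) *If $q=\infty$, every finite-dimensional $\hat S$ that contains $\phi=\sum_j\alpha^j\omega_j$ satisfies $\beta(A,\xi,\hat S)=\alpha/\sqrt{1-\alpha^2}$.*

(b) *If $2\le q<\infty$, every $\hat S$ that contains $\phi=\omega_0$ and consists of functions not depending on $\omega_{q-1}$ satisfies $\beta(A,\xi,\hat S)\ge\alpha$.*

*Proof.* We have $A\phi=t\phi$, with $t=\alpha^2$ in (a) and $t=0$ in (b). So $t$ is an eigenvalue of $\Pi_{\hat S}A$ on $\hat S$, and hence of its adjoint. Take a unit vector $x\in\hat S$ with $\Pi_{\hat S}A^\dagger x=tx$.

In both cases $P^\dagger$ merely shifts the arguments of $x$, so $\|A^\dagger x\|_\xi=\alpha$. The components of $(I-A^\dagger)x$ in $\hat S$ and $\hat S^\perp$ therefore have norms $1-t$ and $\sqrt{\alpha^2-t^2}$. Lemma 2.1 gives the lower bounds, and (2) gives equality in (a). □

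In (a), no finite enlargement improves on the worst-case bound (2). Part (b) covers every subspace generated from $\omega_0$ by fewer than $q-1=\log_2n-1$ successive multiplications by $A$ or $A^\dagger$. Thus Krylov enlargements of depth independent of $n$ cannot yield Theorem 2.1.

### 3.2. Approximately invariant subspaces

Analyses of approximate dynamic programming often assume that the feature space is nearly closed under the Bellman mapping. For a fixed policy with its invariant distribution, this can always be arranged by adding features. The subspace below is $\epsilon$-invariant in the sense of [9].

**Proposition 3.2.** *Let $\|A\|_\xi\le1$ and $0<\epsilon\le1/2$. Every $k$-dimensional $S\subset\mathbb R^n$ lies in a subspace $\hat S$ with*

$$\|(I-\Pi_{\hat S})A\,\Pi_{\hat S}\|_\xi\le\epsilon,\qquad\dim\hat S\le Ck\,\epsilon^{-2}\log^4(1/\epsilon).$$

*Proof.* The matrix $2I+A$ has norm and condition number at most 3. Theorem 2.2, with $\epsilon/3$ in place of $\epsilon$, gives a matrix $X$ of the required degree with $\|X-(2I+A)\|_\xi\le\epsilon$. The subspace (4) is invariant under $X$, and the claim follows. □

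If $b\in S$, then $Ax+b$ is within $\epsilon\|x\|_\xi$ of $\hat S$ for every $x\in\hat S$.

## 4. Applications

Let $P$ be the transition matrix of a policy in a finite MDP, and let $\alpha\in(0,1)$ be the discount factor.

### 4.1. Discounted problems and TD(λ)

Suppose that $P$ is irreducible and $\xi$ is its invariant distribution. For a discount factor $\gamma$, TD($\lambda$) solves the projected equation (1) with $A=P^{(\gamma,\lambda)}$, where

$$I-P^{(\gamma,\lambda)}=(I-\lambda\gamma P)^{-1}(I-\gamma P).$$

A single enlargement serves all these equations with $\gamma\le\alpha$.

**Proposition 4.1.** *For $0<\epsilon\le1/2$, every $k$-dimensional $S$ lies in a subspace $\hat S$ of dimension at most $Ck\,\epsilon^{-2}\log^4(1/\epsilon)\log\frac2{1-\alpha}$ such that*

$$\beta\big(P^{(\gamma,\lambda)},\xi,\hat S\big)\le\epsilon\,\frac{1-\lambda}{1-\lambda\gamma}\qquad\text{for all }\gamma\in[0,\alpha],\ \lambda\in[0,1].$$

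*Proof.* Write $T_\gamma=I-\gamma P^\dagger$. Take $X=(I+E)T_\alpha$ and $\hat S$ as in (4), with $\|E\|_\xi\le\epsilon/2$. The dimension bound follows from $\kappa\le2/(1-\alpha)$.

We have $T_\gamma=\frac\gamma\alpha T_\alpha+(1-\frac\gamma\alpha)I$ and $\langle T_\alpha x,x\rangle_\xi\ge0$. Hence $\|\frac\gamma\alpha T_\alpha T_\gamma^{-1}\|_\xi\le1$. The matrix

$$X_\gamma=\tfrac\gamma\alpha X+\big(1-\tfrac\gamma\alpha\big)I=T_\gamma+\tfrac\gamma\alpha ET_\alpha$$

is therefore invertible, with $\|X_\gamma^{-1}\|_\xi\le\frac4{3(1-\gamma)}$. It maps $\hat S$ onto itself.

For $x\in\hat S$, put $z=T_{\lambda\gamma}^{-1}T_\gamma x$ and $\tilde z=X_{\lambda\gamma}^{-1}X_\gamma x\in\hat S$. Since $x-\lambda z=(1-\lambda)T_\gamma^{-1}z$,

$$X_{\lambda\gamma}(\tilde z-z)=\tfrac\gamma\alpha ET_\alpha(x-\lambda z)=(1-\lambda)\,E\,\tfrac\gamma\alpha T_\alpha T_\gamma^{-1}z .$$

Thus the distance from $z$ to $\hat S$ is at most $\frac{2\epsilon}3\frac{1-\lambda}{1-\lambda\gamma}\|z\|_\xi$. In particular $\|\Pi_{\hat S}z\|_\xi\ge\frac23\|z\|_\xi$, and Lemma 2.1 applies. □

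### 4.2. Projections that enhance exploration

Now let $\xi$ be any positive probability vector, and measure its mismatch with $P$ by

$$c_\xi=\sup_{t\ge0}\,\max_j\frac{(\xi'P^t)_j}{\xi_j}\ \le\ \frac1{\min_j\xi_j}.$$

Jensen's inequality gives $\|P^t\|_\xi\le\sqrt{c_\xi}$. So $I-\alpha P$ has condition number at most $2c_\xi/(1-\alpha)$.

By Theorem 2.1, any $k$ features can be extended to at most

$$Ck\,\frac{\log^4(1/\epsilon)}{\epsilon^2}\,\log\frac{2c_\xi}{1-\alpha}$$

features for which the projected Bellman equation is uniquely solvable, with amplification ratio at most $\sqrt{1+\epsilon^2}$ for every cost vector. This holds even if the original projected equation is singular. The statement concerns the solution of the equation, which least-squares TD estimates. It does not assert that the stochastic TD iteration converges under exploration.

## 5. Conclusion

For any finite linear system, the bias of the projected equation can be reduced to a fraction $\epsilon$ of the baseline error by enlarging the subspace. Up to powers of $\log(1/\epsilon)$, the worst-case enlargement factor is $\epsilon^{-2}\log2\kappa$. The lower bound is attained by normal matrices, so nonnormality and lack of contraction cost at most those logarithmic factors.

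Two questions remain open. The first is whether the factors $\log(1/\epsilon)$ can be removed. The second is to identify structured problems for which the added vectors can be found by low-dimensional simulation. A candidate enlargement can already be checked in this way for TD(0), using the estimators of Yu and Bertsekas [21, §5].
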